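\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\bC}{\boldsymbol{C}}

\begin{document}

\title{Secure Index Coding: A Constant Secret Fraction Against Bounded Eavesdroppers in Unicast and Monotone Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study index coding without shared keys against an eavesdropper who knows one subset of at most $t$ messages from a given family. Secrecy is possible only if every such subset that contains a receiver's side information also contains what that receiver wants. For unicast instances, and for instances whose family is closed under taking subsets, we prove that this condition suffices to keep a fraction $2^{-O(t^2)}$ of each individual unknown message perfectly secret. The codes are deterministic and vector-linear, and use long messages. The fraction does not depend on the number of messages, receivers, or subsets. For unicast instances, a fraction depending only on $t$ and $\epsilon$ is achievable within a factor $1+\epsilon$ of the length of any classical code. We also show that no scheme can guarantee a fraction above $2^{1-t}$.
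\end{abstract}

\section{Introduction}
In index coding, a sender broadcasts one codeword from which several receivers, each already holding some of the messages, recover the messages they want~\cite{birkkol,baryossef}. In the \textit{secure} version~\cite{dau,ong}, the codeword also reaches an eavesdropper. The eavesdropper holds the messages indexed by one member of a family $\mathfrak A$, and the sender does not know which member. No keys are shared, so the messages have to protect one another.

Ong, Vellambi, Yeoh, Kliewer, and Yuan~\cite{ong} asked when a secure code exists. They gave a necessary condition, which we call \textit{admissibility}: an eavesdropper who holds all that a receiver knows must also hold all that it wants. They showed that the condition is sufficient when $\mathfrak A$ consists of all subsets of size $t$, or of a single subset. For other families, their sufficient condition requires every receiver to know more messages than the eavesdropper can, and they noted that it has no converse. We ask how much secrecy admissibility alone guarantees.

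\subsection{Contributions of this paper and related work}
Let every member of $\mathfrak A$ have size at most $t$. Time-sharing among codes for single subsets protects a fraction $1/|\mathfrak A|$ of each message. With $m$ messages, this can be of order $m^{-t}$. Our results remove the dependence on $m$ in two standard settings.

\subsubsection{Existence of secure index codes}
Suppose that each message is wanted by at most one receiver (a \textit{unicast} instance), or that $\mathfrak A$ is closed under taking subsets (a \textit{monotone} instance). Theorem~\ref{thm:existence} gives a dichotomy. Either the instance is not admissible and every code reveals an entire message, or some code with long messages protects a fraction
\begin{equation}
\delta_t\triangleq (t\,2^{t+4})^{-2t} \label{eq:delta}
\end{equation}
of every message against every member of $\mathfrak A$.

Work following~\cite{ong} includes capacity bounds for a single eavesdropper subset~\cite{liucap}, feasibility conditions when the receivers are themselves the adversaries~\cite{narayanan}, and bounds on the leakage to a guessing adversary~\cite{liuleak}. We know of no earlier guarantee for either of our two classes that is independent of the size of the instance.

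\subsubsection{Secure vs classical index coding}
In an admissible unicast instance, any classical code can be made to protect a fraction $\epsilon\delta_t/(t+2)^2$ of every message, at the cost of a factor $1+\epsilon$ in codelength (Theorem~\ref{thm:length}).

\subsubsection{Limits on secrecy}
An exponential dependence on $t$ is unavoidable, even for random non-linear codes. For admissible monotone instances in which each receiver knows exactly two messages, the worst-case fraction lies between $2^{-t}$ and $2^{1-t}$ (Theorem~\ref{thm:limits}).

\subsubsection{Subspaces with prescribed intersections}
Our main tool is Theorem~\ref{thm:nerve}. It realises any simplicial complex with faces of size at most $t$ as the intersection pattern of subspaces, with every non-zero intersection occupying at least a fraction of the space that depends only on $t$.

The closest earlier result is that of Applebaum and Arkis~\cite{applebaumarkis}; see also~\cite{abfnp}. They share long secrets for $d$-uniform access structures with an information ratio independent of the number of parties. In secret sharing, an authorised set recovers only the secret. Here each share masks a message that some receiver may want in full, so an authorised set may have to recover \textit{all the shares}. This circular requirement is the main difficulty.

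We borrow three ideas. Indexing coordinates by all functions comes from~\cite{potechin,aarv,applebaumarkis}. Identity~\eqref{eq:port} is modelled on port-based teleportation~\cite{ishizaka} and its use by Beigi and K\"onig~\cite{beigi}. Averaging over colourings is colour-coding~\cite{ayz}. The proofs below use no results from these papers.

\section{Problem Definition and Notation}
An instance $((\K_i,\W_i)_{i=1}^n,\mathfrak A)$ has $m$ messages $\X=[X_1\dotsm X_m]$, independent and uniform over $\F_q^N$. The code designer chooses the \textit{block length} $N$. Receiver $i$ knows $\X_{\K_i}$ and wants $\X_{\W_i}$, where $\K_i,\W_i\subseteq[m]\triangleq\{1,\dots,m\}$ are disjoint and $\W_i\ne\emptyset$. The family $\mathfrak A\subseteq 2^{[m]}$ is non-empty. Throughout, $t\ge1$ is an integer with $|\A|\le t$ for all $\A\in\mathfrak A$.

An \textit{index code} maps $\X$ to a codeword $\bC$ in a finite set $\mathcal C$, such that $(\bC,\X_{\K_i})$ determines $\X_{\W_i}$ for each $i$. Its \textit{codelength} is $\ell=(\log_q|\mathcal C|)/N$. A \textit{random} code may also use randomness private to the sender. A \textit{linear} code is a deterministic code that is $\F_q$-linear in the $mN$ message symbols. It is \textit{scalar} if $N=1$.

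\begin{definition}[$\delta$-secure index code]
Let $0<\delta\le1$, and let $X_j^\star$ denote the first $\lceil\delta N\rceil$ symbols of $X_j$. An index code is \textit{$\delta$-secure} if
\[
H(X_j^\star|\bC,\X_\A)=H(X_j^\star)\quad\text{for all }\A\in\mathfrak A,\ j\notin\A .
\]
\end{definition}

The case $\delta=1$ is the weak security of~\cite{ong}. As there, the requirement concerns each message separately. The receivers always decode entire messages.

\begin{definition}
An instance is
\begin{itemize}
\item \textit{admissible} if $\K_i\subseteq\A$ implies $\W_i\subseteq\A$, for all $i\in[n]$ and $\A\in\mathfrak A$;
\item \textit{unicast} if the sets $\W_i$ are pairwise disjoint;
\item \textit{monotone} if $\mathfrak A$ is closed under taking subsets.
\end{itemize}
Receiver $i$ is \textit{exposed} if $\K_i\subseteq\A$ for some $\A\in\mathfrak A$.
\end{definition}

An admissible monotone instance has no exposed receiver, since such a receiver would violate admissibility with $\A=\K_i$.

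Fix the smallest extension $\F$ of $\F_q$ with $|\F|>\max\{m,|\mathfrak A|\}$. Vector spaces are finite-dimensional and over $\F$ unless stated otherwise. A $\delta$-secure linear code over $\F$ is also one over $\F_q$. For subspaces $V_1,\dots,V_m$ of a space $V$, we write $V_\K\triangleq\bigcap_{j\in\K}V_j$, with $V_\emptyset=V$.

\section{Fundamental Properties}
Our codes come from arrangements of subspaces.

\begin{lemma}\label{lem:code}
Let $0<\delta\le1$. Suppose that subspaces $V_1,\dots,V_m$ of $V$, each of codimension at most $N$, satisfy
\begin{itemize}
\item[(C1)] $V_{\K_i}\subseteq V_j$ for all $i\in[n]$ and $j\in\W_i$, and
\item[(C2)] $\dim V_\A/V_{\A\cup\{j\}}\ge\delta N$ for all $\A\in\mathfrak A$ and $j\notin\A$.
\end{itemize}
Then there are linear maps $P_j:V\to\F^N$ with $\ker P_j=V_j$ such that, for $P=(P_1,\dots,P_m)$, sending the coset $\X+P(V)$ is a $\delta$-secure linear index code.
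\end{lemma}

\begin{IEEEproof}
Fix $j$ and put $s=\lceil\delta N\rceil$. If no member of $\mathfrak A$ omits $j$, take any $P_j$ with kernel $V_j$. Otherwise, for each $\A$ omitting $j$, the image of $V_\A$ in $V/V_j$ has dimension at least $s$.

We choose $s$ functionals on $V/V_j$, one at a time, that are linearly independent on each of these images. At each step, each $\A$ excludes a proper subspace of the dual space. Fewer than $|\F|$ proper subspaces cannot cover that space, so a choice exists. Extend these functionals to a basis of the dual space, and append zeros, to obtain $P_j$. The first $s$ coordinates of $P_j$ then map $V_\A$ onto $\F^s$ whenever $j\notin\A\in\mathfrak A$.

Given the codeword and $\X_\K$, the vector $\X$ is uniform on a coset of $P(V_\K)$. So $X_j$ is uniform on a coset of $P_j(V_\K)$. Taking $\K=\K_i$ gives decodability, by (C1). Taking $\K=\A$ gives security.
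\end{IEEEproof}

The next observation is essentially contained in~\cite[Propositions~2 and~5]{ong}.

\begin{proposition}\label{prop:basic}
If an instance is not admissible, then every index code has $H(X_j|\bC,\X_\A)=0$ for some $\A\in\mathfrak A$ and $j\notin\A$. If it is admissible, then a $(1/|\mathfrak A|)$-secure code exists.
\end{proposition}

\begin{IEEEproof}
If $\K_i\subseteq\A$ and $j\in\W_i\setminus\A$, the eavesdropper runs the decoder of receiver $i$. For the second claim, apply Lemma~\ref{lem:code} with $V=\F^{\mathfrak A}$ and $N=|\mathfrak A|$, where $V_j$ is spanned by the unit vectors of the members containing $j$.
\end{IEEEproof}

Time-sharing among better scalar codes, such as the maximum-distance-separable codes of~\cite{ong}, does not remove the dependence on the size of the instance.

\begin{example}
Split the messages into two groups of size $k\ge2$. For each pair within a group, one receiver knows that pair and wants all other messages. Let $\mathfrak A$ consist of the sets with at most one message from each group. The instance is admissible and monotone, with $t=2$.

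In the kernel of a scalar linear encoder, no non-zero vector vanishes on two messages of one group. The kernel vectors vanishing on a given message $a$ therefore form a space of dimension at most one. So there is at most one $b$ in the other group for which $\{a,b\}$ fails to decode everything. Each scalar linear code thus resists at most $k$ of the $k^2$ cross pairs, and time-sharing among them gives $\delta\le1/k$. By Theorem~\ref{thm:limits} below, $\delta=1/4$ is achievable for every $k$.
\end{example}

\section{Existence of Secure Index Codes}

\subsection{Subspaces with prescribed intersections}
Fix a non-empty family $\Delta\subseteq2^{[m]}$ that is closed under taking subsets and whose members have size at most $t$. We call the elements of $[t]$ \textit{colours}, and identify $\{0,\dots,m\}$ with $\mathbb Z_{m+1}$. For $x\in\mathbb Z_{m+1}^t$, let
\[
\varphi(x)=\begin{cases}0,&\text{if }\{x_1,\dots,x_t\}\setminus\{0\}\in\Delta,\\1,&\text{otherwise.}\end{cases}
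\]
For $S\subseteq[t]$, let $x_S$ be $x$ with its entries outside $S$ replaced by $0$. Then $\varphi(x)=0$ implies $\varphi(x_S)=0$ for all $S$.

For each $S$, we will build a linear test that rejects every non-zero vector if $\varphi(x_S)=1$, and removes only a small fraction of the dimension if $\varphi(x_S)=0$. The small loss allows all the tests to be imposed together.

\subsubsection{A commutator that evaluates $\varphi$}
Let $\mathsf E_0$ have a basis $\{e_h\}$ indexed by all functions $h:\mathbb Z_{m+1}^t\to\F$. For $r\in[t]$ and $a\in\mathbb Z_{m+1}$, define operators on $\mathsf E_0$ by
\begin{gather*}
T_r(a)e_h=e_{h(\,\cdot\,+a\mathbf 1_r)},\\
De_h=h(0)e_h,\qquad Qe_h=e_{h+\varphi},
\end{gather*}
where $\mathbf 1_r$ is the $r$-th unit vector. The operator
\begin{equation}
D_S(x)\triangleq\Big(\prod_{r\in S}T_r(-x_r)\Big)\,D\,\Big(\prod_{r\in S}T_r(x_r)\Big), \label{eq:word}
\end{equation}
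with the products taken in a fixed order, maps $e_h$ to $h(x_S)e_h$. Hence
\begin{equation}
D_S(x)Q-QD_S(x)=\varphi(x_S)\,Q. \label{eq:comm}
\end{equation}
The operator $Q$ is invertible.

\subsubsection{Separating the colours}
In~\eqref{eq:word}, all colours act on one space. We now move their actions to separate tensor factors. Let $L=t\,2^{t+2}$. A \textit{port} of colour $r$ is one of the two pairs $p=(r,\pm)$. Put
\[
\mathsf E=\F^L\otimes\mathsf E_0\otimes\bigotimes_{p}\mathsf E_0^{\otimes(L-1)}.
\]
We call the first factor the \textit{clock} and the second the \textit{main factor}. The others are labelled $(p,k)$, $1\le k\le L-1$, and have the colour of $p$. An operator $G$ on $\mathsf E_0$ is understood to act on the main factor, and $G^{(p,k)}$ denotes its action on factor $(p,k)$.

Let $\sigma_p$ shift the standard basis of the clock cyclically by one step, and simultaneously move the contents of $L$ factors around the cycle
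\[
(p,L-1)\to\dots\to(p,1)\to\text{main}\to(p,L-1).
\]
Then $G\sigma_p^k=\sigma_p^kG^{(p,k)}$ for $1\le k\le L-1$. Owing to the clock, $\sigma_p$ permutes the product basis in orbits of size exactly $L$. The image of $\Pi_p\triangleq\sum_{k=0}^{L-1}\sigma_p^k$ is spanned by the orbit sums, so
\begin{equation}
\operatorname{rank}\Pi_p=(\dim\mathsf E)/L. \label{eq:rank}
\end{equation}
For $p=(r,\pm)$, define
\begin{equation}
\tilde T_p(a)\triangleq T_r(\pm a)(I-\Pi_p)=-\sum_{k=1}^{L-1}\sigma_p^k\,T_r(\pm a)^{(p,k)}. \label{eq:port}
\end{equation}
The first expression shows that $\tilde T_p(a)$ agrees with $T_r(\pm a)$ on $\ker\Pi_p$. In the second, the operators depending on $a$ act only on factors of colour $r$.

\subsubsection{The tests}
Let $\Lambda=\{0,\dots,L-1\}^2\cup\{*\}$, and write $o=(0,0)$. Choose distinct elements $\alpha_0,\dots,\alpha_m\in\F$. Define
\begin{align*}
B_{r,(k,k')}(a)&=T_r(a)^{((r,+),k)}\;T_r(-a)^{((r,-),k')},\\
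B_{r,*}(a)&=\alpha_aI,
\end{align*}
where a term with $k=0$ or $k'=0$ is read as the identity. Thus $B_{r,o}(a)=I$, and these operators commute for different colours.

An \textit{$S$-form} is an expression
\begin{equation}
\Phi(x)=\sum_{\mu\in\Lambda^S}M_\mu\prod_{r\in S}B_{r,\mu_r}(x_r), \label{eq:form}
\end{equation}
in which the operators $M_\mu$ do not depend on $x$, and act only on the clock, the main factor, and the factors with colours in $S$.

\begin{lemma}\label{lem:test}
For each non-empty $S\subseteq[t]$, there is a finite list of $S$-forms whose common kernel $\mathsf N_S(x)\subseteq\mathsf E$ satisfies the following for every $x$. If $\varphi(x_S)=1$, then $\mathsf N_S(x)=0$. If $\varphi(x_S)=0$, then $\mathsf N_S(x)$ has codimension at most $4|S|(\dim\mathsf E)/L$.
\end{lemma}

\begin{IEEEproof}
In~\eqref{eq:word}, replace each $T_r(\pm x_r)$ by $\tilde T_{(r,\pm)}(x_r)$, and call the result $\tilde D(x)$. Each of the $2|S|$ ports with colour in $S$ occurs exactly once. For such a port $p$, let $J_p(x)$ be the product of all terms to the right of $\tilde T_p$. The list consists of the $4|S|$ expressions
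\begin{equation}
\Pi_pJ_p(x),\qquad \Pi_pJ_p(x)Q, \label{eq:flags}
\end{equation}
together with $\tilde D(x)Q-Q\tilde D(x)$.

To see that these are $S$-forms, expand each $\tilde T_p$ by~\eqref{eq:port}. An operator on factor $(p,k)$ commutes with $D$, with $Q$, and with all the operators arising from other ports. It already stands to the right of $\sigma_p^k$, so it can be moved to the right-hand end. This gives the shape~\eqref{eq:form}.

Suppose that $\Pi_pJ_p(x)w=0$ for all $p$. When $\tilde D(x)$ is applied to $w$, the input to each $\tilde T_p$ lies in $\ker\Pi_p$. Hence $\tilde D(x)w=D_S(x)w$. If $v$ is in the common kernel of~\eqref{eq:flags}, this applies to both $w=v$ and $w=Qv$, and~\eqref{eq:comm} gives
\[
\big(\tilde D(x)Q-Q\tilde D(x)\big)v=\varphi(x_S)\,Qv.
\]
So $\mathsf N_S(x)=0$ if $\varphi(x_S)=1$. Otherwise $\mathsf N_S(x)$ equals the common kernel of~\eqref{eq:flags}, and~\eqref{eq:rank} bounds its codimension.
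\end{IEEEproof}

Let $\mathsf Z$ be the space of functions $u:\Lambda^t\to\mathsf E$ that satisfy
\begin{equation}
\sum_{\mu\in\Lambda^S}M_\mu\,u(\mu,\nu)=0 \label{eq:constraint}
\end{equation}
for every non-empty $S$, every form~\eqref{eq:form} in the list for $S$, and every $\nu\in\Lambda^{[t]\setminus S}$. For $r\in[t]$ and $a\in\mathbb Z_{m+1}$, let $\mathsf Z_{r,a}$ consist of those $u\in\mathsf Z$ with
\begin{equation}
u(\lambda)=B_{r,\lambda_r}(a)\,u(\lambda^{r\to o})\quad\text{for all }\lambda\in\Lambda^t, \label{eq:edge}
\end{equation}
where $\lambda^{r\to o}$ is $\lambda$ with its $r$-th entry replaced by $o$.

\begin{lemma}\label{lem:colours}
These subspaces have the following properties.
\begin{itemize}
\item[(a)] If $a\ne b$, then $\mathsf Z_{r,a}\cap\mathsf Z_{r,b}=0$.
\item[(b)] If $\varphi(x_S)=1$, then $\bigcap_{r\in S}\mathsf Z_{r,x_r}=0$.
\item[(c)] If $\varphi(x)=0$, then $\dim\bigcap_{r\in[t]}\mathsf Z_{r,x_r}\ge(\dim\mathsf E)/2$.
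\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Let $u$ lie in both subspaces. Taking $\lambda_r=*$ in~\eqref{eq:edge} gives $(\alpha_a-\alpha_b)u(\lambda^{r\to o})=0$. So $u$ vanishes wherever the $r$-th entry is $o$, and then everywhere by~\eqref{eq:edge}.

(b) Here $S\ne\emptyset$, because $\emptyset\in\Delta$. For $u$ in the intersection, repeated use of~\eqref{eq:edge} gives
\[
u(\mu,\nu)=\prod_{r\in S}B_{r,\mu_r}(x_r)\,u(o^S,\nu),
\]
where $o^S=(o,\dots,o)\in\Lambda^S$. Substituting into~\eqref{eq:constraint} shows that $u(o^S,\nu)\in\mathsf N_S(x)=0$ for every $\nu$. Hence $u=0$.

(c) We have $\varphi(x_S)=0$ for all $S$, and $\sum_S4|S|/L=4t\,2^{t-1}/L=1/2$. By Lemma~\ref{lem:test}, the space $\mathsf N=\bigcap_{S\ne\emptyset}\mathsf N_S(x)$ has dimension at least $(\dim\mathsf E)/2$. For $v\in\mathsf N$, define
\[
u_v(\lambda)=\prod_{r\in[t]}B_{r,\lambda_r}(x_r)\,v.
\]
This function satisfies~\eqref{eq:edge} with $a=x_r$ for each $r$. The coefficients of an $S$-form $\Phi$ commute with $B_{r,\nu_r}(x_r)$ for $r\notin S$. So, for $u=u_v$, the left side of~\eqref{eq:constraint} equals
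\[
\prod_{r\notin S}B_{r,\nu_r}(x_r)\,\Phi(x)v=0.
\]
Thus $u_v$ lies in the intersection. The linear map $v\mapsto u_v$ is injective, since $u_v(o,\dots,o)=v$.
\end{IEEEproof}

\begin{theorem}\label{thm:nerve}
There is an integer $N\ge1$, depending only on $m$, $t$, and $\F$, with the following property. For every non-empty family $\Delta\subseteq2^{[m]}$ that is closed under taking subsets and has members of size at most $t$, there are subspaces $V_1,\dots,V_m$ of a space $V$ with $\dim V\le N$ such that
\begin{itemize}
\item[(N1)] $V_\K=0$ for every $\K\notin\Delta$, and
\item[(N2)] for every $\A\in\Delta$, some subspace $U_\A\subseteq V_\A$ of dimension at least $2^t\delta_tN$ satisfies $U_\A\cap V_j=0$ for all $j\notin\A$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Taking direct sums over all colourings $c:[m]\to[t]$, let
\[
V=\bigoplus_c\mathsf Z,\qquad V_j=\bigoplus_c\mathsf Z_{c(j),j}.
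\]
Then $\dim V\le N\triangleq t^m(L^2+1)^t\dim\mathsf E$, and $N$ does not depend on $\Delta$.

Let $\K\notin\Delta$, and consider the summand $c$ of $V_\K$. If two elements of $\K$ share a colour, it is zero by Lemma~\ref{lem:colours}(a). Otherwise it is zero by Lemma~\ref{lem:colours}(b), with $S=c(\K)$ and $x_{c(k)}=k$ for $k\in\K$. This proves (N1).

Let $\A\in\Delta$. A fraction at least $t!/t^t$ of the colourings are injective on $\A$. For such a $c$, put $x_{c(a)}=a$ for $a\in\A$, and set the other entries of $x$ to $0$. Then $\varphi(x)=0$. The subspace $\bigcap_r\mathsf Z_{r,x_r}$ lies in the summand $c$ of $V_\A$. For $j\notin\A$ we have $x_{c(j)}\ne j$, so this subspace meets $\mathsf Z_{c(j),j}$ trivially by Lemma~\ref{lem:colours}(a). Let $U_\A$ be the direct sum of these subspaces. By Lemma~\ref{lem:colours}(c),
\[
\frac{N}{\dim U_\A}\le\frac{2t^t}{t!}(L^2+1)^t\le4^t\big(t^22^{2t+5}\big)^t=\frac1{2^t\delta_t},
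\]
where we used $t^t/t!\le e^{t-1}$ and $L^2+1\le2L^2$.
\end{IEEEproof}

\subsection{Construction of secure index codes}
Theorem~\ref{thm:nerve} deals with unexposed receivers by letting them decode everything. An exposed receiver cannot be treated in this way, because the eavesdropper could imitate it. The proof of our main result includes a reduction for such receivers.

\begin{theorem}\label{thm:existence}
Consider a unicast or monotone instance in which $|\A|\le t$ for all $\A\in\mathfrak A$, and fix any $q$. The following are equivalent:
\begin{itemize}
\item[(i)] some random or deterministic index code is $\delta$-secure for some $\delta>0$;
\item[(ii)] the instance is admissible;
\item[(iii)] for some block length, there is a $\delta_t$-secure linear index code over $\F_q$, with $\delta_t$ as in~\eqref{eq:delta}.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{prop:basic}. Assume (ii). In both classes, each message is wanted by at most one exposed receiver. Let $\mathcal E$ be the set of messages wanted by exposed receivers. For $j\in\mathcal E$, let $\K(j)$ be the side information of the exposed receiver wanting $j$.

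Fix $\D\subseteq\mathcal E$. We say that $\D$ \textit{fits} $\A\in\mathfrak A$ if
\[
\D\cap\A=\{j\in\mathcal E\cap\A:\K(j)\subseteq\A\}.
\]
Each $\A$ is fitted by a fraction at least $2^{-t}$ of the sets $\D$. Let $\Delta_\D$ consist of all subsets of the members that $\D$ fits.

Form a directed graph on $[m]$ with arcs $j\to k$ for $j\in\D$ and $k\in\K(j)$. Call a vertex \textit{primary} if it lies outside $\D$ or on a directed cycle. Let $\R(j)$ be the set of primary vertices reachable from $j$, including $j$ itself if it is primary. Put $\R(\K)=\bigcup_{k\in\K}\R(k)$. A primary vertex $j\in\D$ is reachable from $\K(j)$, and so
\begin{equation}
\R(j)=\R(\K(j))\quad\text{for all }j\in\D. \label{eq:reach}
\end{equation}
We claim that, whenever $\D$ fits $\A$,
\begin{equation}
j\in\A\iff\R(j)\subseteq\A. \label{eq:fit}
\end{equation}
The forward direction holds because no arc leaves $\A$. For the other, let $j\notin\A$. By admissibility, every vertex of $\D\setminus\A$ has an arc to a vertex outside $\A$. Following such arcs from $j$, we either leave $\D$ or repeat a vertex. In both cases we reach a primary vertex outside $\A$. This proves~\eqref{eq:fit}.

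If $\Delta_\D$ is non-empty, let $V^\D$ and $V_j^\D$ be given by Theorem~\ref{thm:nerve} for $\Delta_\D$. Otherwise let them be zero. Define
\[
V=\bigoplus_{\D\subseteq\mathcal E}V^\D,\qquad V_j=\bigoplus_{\D\subseteq\mathcal E}V^\D_{\R(j)}.
\]
Then $\dim V\le N'\triangleq2^{|\mathcal E|}N$, and the summand $\D$ of $V_\K$ is $V^\D_{\R(\K)}$. If $\K\notin\Delta_\D$, then $\R(\K)\notin\Delta_\D$ by~\eqref{eq:fit}, and this summand is zero by (N1). In particular,
\begin{equation}
V_\K=0\quad\text{whenever }|\K|>t. \label{eq:large}
\end{equation}

(Decoding) Let $j\in\W_i$, and fix $\D$. If $\K_i\notin\Delta_\D$, the summand $\D$ of $V_{\K_i}$ is zero. Otherwise $\K_i\subseteq\A$ for some $\A$ that $\D$ fits. Receiver $i$ is then exposed, so $\K_i=\K(j)$. Admissibility gives $j\in\A$, and hence $j\in\D$. By~\eqref{eq:reach}, the summands $\D$ of $V_{\K_i}$ and $V_j$ coincide. Thus (C1) holds.

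(Security) Let $j\notin\A\in\mathfrak A$, and let $\D$ fit $\A$. By~\eqref{eq:fit}, $\R(\A)\subseteq\A$, and some $k\in\R(j)$ lies outside $\A$. The subspace $U_\A\subseteq V^\D_\A$ from (N2) is therefore contained in $V^\D_{\R(\A)}$, and it meets $V^\D_{\R(j)}\subseteq V^\D_k$ trivially. Summing over the sets $\D$ that fit $\A$,
\[
\dim V_\A/V_{\A\cup\{j\}}\ge2^{|\mathcal E|-t}\cdot2^t\delta_tN=\delta_tN'.
\]
Thus (C2) holds with block length $N'$, and Lemma~\ref{lem:code} gives (iii).
\end{IEEEproof}

\begin{remark}
The proof covers every admissible instance in which each message is wanted by at most one exposed receiver. The messages it uses are long: for fixed $t$ and $q$, the block length is $\exp(O(m^t\log m))$.
\end{remark}

\section{Secure vs Classical Index Coding}
The code of Theorem~\ref{thm:existence} has codelength at least $m-1$, which can be far above the classical optimum. For unicast instances, we can remove almost all of this cost. The first step is to find a small set of messages that meets every receiver's side information sufficiently often.

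\begin{lemma}\label{lem:hit}
If a unicast instance has an index code of codelength $\ell$, then there is a set $\T\subseteq[m]$ with $|\T|\le(t+1)(t+2)\ell$ and
\[
|\K_i\cap\T|\ge\min\{|\K_i|,t+1\}\quad\text{for all }i\in[n].
\]
\end{lemma}

\begin{IEEEproof}
Pick $w_i\in\W_i$ for each $i$. These messages are distinct. Start with $\T=\emptyset$ and examine the receivers in order. If $|\K_i\cap\T|\le t$ when receiver $i$ is examined, \textit{select} it, and add to $\T$ both $w_i$ and $\min\{|\K_i|,t+1\}$ elements of $\K_i$. The final set has the required intersections. If $b$ receivers were selected, then $|\T|\le(t+2)b$.

A selected receiver knows $w_{i'}$ for at most $t$ earlier selected receivers $i'$. We can therefore divide the selected receivers greedily into $t+1$ classes, so that no receiver knows $w_{i'}$ for an earlier $i'$ in its own class.

Let $\mathcal J$ be a largest class. Given the codeword and all messages outside $\{w_i:i\in\mathcal J\}$, the remaining $|\mathcal J|$ messages can be decoded from last to first. As in the acyclic bound of~\cite{baryossef}, this forces $\ell\ge|\mathcal J|\ge b/(t+1)$.
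\end{IEEEproof}

\begin{theorem}\label{thm:length}
Consider an admissible unicast instance in which $|\A|\le t$ for all $\A\in\mathfrak A$. Given any deterministic index code of codelength $\ell$ and any $\epsilon\in(0,1]$, there is a deterministic index code, of a larger block length, that has codelength at most $(1+\epsilon)\ell$ and is $\epsilon\delta_t/(t+2)^2$-secure. It is linear if the given code is linear.
\end{theorem}

\begin{IEEEproof}
Choose a rational $\theta$ with
\[
\frac{\epsilon}{(t+2)^2}\le\theta\le\frac{\epsilon}{(t+1)(t+2)}.
\]
Take the space $V$ and the maps $P_j$ obtained in the proof of Theorem~\ref{thm:existence}, viewed over $\F_q$. Replace them by direct sums of copies, append zero coordinates, and reorder the coordinates. In this way we can arrange that
\begin{itemize}
\item the block length $N$ is a multiple of that of the given code;
\item each $P_j$ is zero outside its first $\theta N$ coordinates; and
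\item the code $\X+P(V)$ is $\theta\delta_t$-secure.
\end{itemize}
Properties (C1) and~\eqref{eq:large} are preserved.

Fix a linear projection onto $P(V)$. By lifting it to $V$, the sender obtains a vector $v\in V$, linear in $\X$, such that $\Y\triangleq\X-Pv$ depends only on the coset $\X+P(V)$. The sender applies the given code blockwise to $\Y$. It also sends the first $\theta N$ symbols of $Y_k$ for each $k$ in the set $\T$ of Lemma~\ref{lem:hit}. The codelength is at most $\ell+\theta|\T|\le(1+\epsilon)\ell$.

(Decoding) Receiver $i$ can compute $P_kv=X_k-Y_k$ for all $k\in\K_i\cap\T$. If $|\K_i|>t$, these values determine $v$, by~\eqref{eq:large}. If $|\K_i|\le t$, then $\K_i\subseteq\T$, and they determine $v$ modulo $V_{\K_i}$. In both cases, by (C1), the receiver knows $P_kv$ for all $k\in\K_i\cup\W_i$. It forms $\Y_{\K_i}$, recovers $\Y_{\W_i}$ with the given decoder, and adds $P_kv$ to each $Y_k$, $k\in\W_i$.

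(Security) The whole codeword is a function of the coset $\X+P(V)$, and so it is $\theta\delta_t$-secure.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:length} does not extend to all monotone instances. Let $\mathfrak A=\{\emptyset\}$ and, for each $j\ge2$, let one receiver know $X_j$ and want $X_1$. The classical codelength is $1$. Measure entropy in message lengths. Any $\delta$-secure code has $I(X_j;X_1|\bC)=H(X_1|\bC)\ge\delta$, and so $H(X_j|\bC,X_1)\le1-\delta$. Hence $\ell\ge I(\X;\bC)\ge(m-1)\delta$.
\end{remark}

\section{Limits on the Secret Fraction}

\subsection{Receivers that know two messages}

\begin{theorem}\label{thm:limits}
Let $t\ge2$. Consider the admissible monotone instances in which each receiver knows exactly two messages and $|\A|\le t$ for all $\A\in\mathfrak A$.
\begin{itemize}
\item[(a)] One such instance, which is also unicast, has no $\delta$-secure index code with $\delta>2^{1-t}$, whether random or deterministic.
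\item[(b)] Every such instance has a $2^{-t}$-secure linear index code.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Divide $2t$ messages into pairs $\K_1,\dots,\K_t$. Receiver $i$ knows $\K_i$ and wants $\K_{i+1}$, with indices taken cyclically. Let $\mathfrak A$ consist of the sets containing none of these pairs. No receiver is exposed, so the instance is admissible.

Given a $\delta$-secure code, put $d(\mathcal B)=H(\X|\bC,\X_{\mathcal B})/H(X_1)$. By running the decoders around the cycle, $d(\mathcal B)=0$ whenever $\mathcal B$ contains a pair. For a pair $\K_i=\{a,b\}$, submodularity of entropy therefore gives
\[
d(\mathcal B)\ge d(\mathcal B\cup\{a\})+d(\mathcal B\cup\{b\}).
\]
Write $\K_1=\{a_1,b_1\}$. Starting from $\mathcal B=\{a_1\}$, apply this inequality for $i=2,\dots,t$ in turn. We obtain $d(\{a_1\})\ge\sum_\A d(\A)$, where $\A$ ranges over the $2^{t-1}$ sets consisting of $a_1$ and one message from each other pair. Each such $\A$ belongs to $\mathfrak A$ and omits $b_1$, so $d(\A)\ge\delta$. Hence
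\[
2^{t-1}\delta\le d(\{a_1\})=H(X_{b_1}|\bC,X_{a_1})/H(X_1)\le1.
\]

(b) Let $\mathcal G$ be the graph on $[m]$ whose edges are the sets $\K_i$. As no receiver is exposed, every member of $\mathfrak A$ is an independent set of $\mathcal G$.

Let $V$ be the exterior algebra of $\F^m$. Let $\xi_a$ be exterior multiplication by the $a$-th basis vector, and let $\partial_a$ be the corresponding contraction. These $2m$ operators square to zero and anticommute in pairs, except that $\xi_a\partial_a+\partial_a\xi_a=I$. Put
\[
\eta_a=\xi_a+\sum_{b<a:\ \{a,b\}\in\mathcal G}\partial_b,\qquad V_a=\ker\eta_a.
\]
Then $\eta_a^2=0$. Also, $\eta_a\eta_b+\eta_b\eta_a$ equals $I$ if $\{a,b\}$ is an edge, and $0$ otherwise. Hence $V_{\K_i}=0$ for all $i$, which gives (C1).

Suppose that $j\notin\mathcal B$ and $\mathcal B\cup\{j\}$ is independent. Both $\eta_j$ and $\partial_j$ anticommute with $\eta_a$ for $a\in\mathcal B$, so they preserve $V_{\mathcal B}$. Since $\eta_j^2=0$ and $\eta_j\partial_j+\partial_j\eta_j=I$, the kernel and the image of $\eta_j$ on $V_{\mathcal B}$ coincide. Adding $j$ therefore halves the dimension. By induction, $\dim V_{\mathcal B}=2^{m-|\mathcal B|}$ for every independent set $\mathcal B$.

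Each $V_j$ thus has codimension $N=2^{m-1}$. For $j\notin\A\in\mathfrak A$, the space $V_{\A\cup\{j\}}$ is either zero or of half the dimension of $V_\A$. So the quotient has dimension at least $2^{m-|\A|-1}\ge2^{-t}N$, and Lemma~\ref{lem:code} applies.
\end{IEEEproof}

\begin{remark}
The proof of part (a) uses only $H(X_j|\bC,\X_\A)\ge\delta H(X_j)$. The bound therefore also holds when secrecy is measured by equivocation.
\end{remark}

\subsection{Remaining questions}
Over all admissible unicast or monotone instances, the best guaranteed fraction lies between $2^{-O(t^2)}$ and $2^{1-t}$. We have not determined the correct exponent.

We also leave open the instances in which several exposed receivers want the same message. For these, Proposition~\ref{prop:basic} shows that admissibility gives a positive fraction, but we do not know whether that fraction can be bounded below in terms of $t$ alone.

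\end{document}
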